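# Exact Motion Planning for Analytic and Quasianalytic Hybrid Systems: Probabilistic Completeness without Inflation, Clearance, or Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sampling-based motion planning for systems that both flow and jump. The completeness theorem of Wang and Sanfelice for HyRRT assumes a plan with positive safety clearance and produces a plan for an inflated system. We give a modified algorithm, HyRRT-Newton, that solves the original problem. Suppose that the maps are real analytic, or belong to a quasianalytic Denjoy–Carleman class, and that the constraint sets are described by finitely many nonstrict inequalities in the same class. If any nontrivial plan with piecewise-constant input exists, then, except with probability $ae^{-bk}$, one of the first $k$ iterations starts a Newton sequence whose $j$-th term is within $2^{-2^j}$ of an exact plan. The plan may graze the jump set, move along constraint boundaries, and join two single points. Simulation and arithmetic are assumed exact. The smoothness hypothesis is sharp among Denjoy–Carleman classes: in a non-quasianalytic class, no algorithm that evaluates the data and their derivatives can guarantee any rate of convergence to a plan.

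## 1 Introduction

A motion plan is a trajectory, together with its input, that takes a system from an initial set to a final set and stays safe. For a hybrid system, the plan must also flow only in the flow set and jump only from the jump set. These conditions often hold with no margin. An impact occurs at height exactly zero, and a periodic gait must return exactly to its starting state. A planner that only propagates random inputs may have probability zero of meeting such requirements.

Wang and Sanfelice (2022, 2024) formulated motion planning for the hybrid equations of Goebel et al. (2009) and introduced HyRRT. Their main theorem extends the analysis of kinodynamic RRT by Kleinbort et al. (2019). It assumes Lipschitz maps, sampled sets of finite positive measure, and a plan with piecewise-constant input and positive safety clearance. It states that, with failure probability at most $ae^{-bk}$ after $k$ iterations, HyRRT finds a nearby plan for the system whose flow and jump sets are inflated by $\delta_f>0$.

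This leaves three gaps. The output need not be a solution of the given system. The bound obtained from the proof deteriorates as $\delta_f\to0$. Finally, safety clearance requires the initial and final sets to contain balls, whereas they are single points in both examples of that paper.

Related planners add near-optimality (Wang and Sanfelice 2023) and bidirectional search (Wang and Sanfelice 2025). Geometric planners can follow constraint manifolds that are given in advance (Englert et al. 2020). Amiri et al. (2026) study limits of a local repair method restarted at random feasible points. Closest in design to the present work is iDb-RRT (Ortiz-Haro et al. 2024), which repairs approximate tree paths by trajectory optimization. Its completeness argument assumes that the repair converges with positive probability.

We prove such a repair property for hybrid systems, with no condition on how the plan meets the constraints. The results are as follows.

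1. For analytic or quasianalytic data with closed constraint sets, the existence of a nontrivial plan with piecewise-constant input suffices. With failure probability at most $ae^{-bk}$, the algorithm starts a sequence that converges at a doubly exponential rate to a plan for the original problem (Theorem 5.1). No clearance, transversality, controllability, or measure condition is needed.
2. Under the same hypotheses, constraint violation $\varepsilon$ is reached with the same $a$ and $b$ for every $\varepsilon$, using $O(\log\log(1/\varepsilon))$ Newton steps per iteration (Corollary 5.2).
3. In every non-quasianalytic Denjoy–Carleman class, and hence for $C^\infty$ data, no algorithm based on evaluating derivatives can guarantee any convergence rate. This holds even with positive safety clearance (Theorem 5.8).

For locally Lipschitz maps and closed sets, a variant of the tree search recovers the inflated guarantee (Proposition 5.7).

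Several ingredients are borrowed. The chain of balls in the tree analysis follows Kleinbort et al. (2019), and restricting the search by a quantity accumulated along paths is in the spirit of Hauser and Zhou (2016). Regularizing singular equations by differentiation is called deflation (Ojika et al. 1983; Leykin et al. 2006; Giusti and Yakoubsohn 2017). Our Lemma C.1 adapts the determinantal deflation of Hauenstein and Wampler (2013) and a similar argument of Wilkie (1996). Treating contact times as unknowns is the local reduction method of semi-infinite programming (Hettich and Kortanek 1993). Here these tools are combined to preserve the whole sign pattern of the constraints along a hybrid trajectory, and to repair every sufficiently accurate path of bounded size.

The guarantee has limits. The exact plan is obtained as a limit, and the algorithm does not certify at a finite time that its current Newton sequence is the final one. The constants depend on the problem and may be very poor. We make no claim about practical speed.

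Section 2 collects notation and background, and Section 3 states the problem. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 returns to the examples. The longer proofs are in the appendices.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the maximum norm, and $\mathbb B$ for the closed unit ball. For a matrix $A$, let $s_{\min}(A)=\min_{|v|=1}|A^\top v|$. This number is positive exactly when $A$ has full row rank, and then $A^+=A^\top(AA^\top)^{-1}$. We use the probability law $\pi(i)=1/(i(i+1))$ on the positive integers and the tolerances
$$\varepsilon_j=2^{-2^j},\qquad j=0,1,2,\dots$$

### 2.2 Preliminaries

A hybrid system $\mathcal H=(C,f,D,g)$ with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ has the form
$$\dot x=f(x,u)\quad (x,u)\in C,\qquad\qquad x^+=g(x,u)\quad (x,u)\in D.$$
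A compact hybrid time domain is a set $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{J+1}=T$.

**Definition 2.1 (Solution pair).** Let $\phi$ and $\upsilon$ be defined on such a domain, with each $\phi(\cdot,j)$ absolutely continuous and each $\upsilon(\cdot,j)$ measurable and essentially bounded. They form a *solution pair* if:

1. $(\phi,\upsilon)(0,0)\in\overline C\cup D$;
2. on each $(t_j,t_{j+1})\times\{j\}$, the pair lies in $C$, and $\dot\phi=f(\phi,\upsilon)$ almost everywhere;
3. for $j<J$, $(\phi,\upsilon)(t_{j+1},j)\in D$ and $\phi(t_{j+1},j+1)=g((\phi,\upsilon)(t_{j+1},j))$.

The pair is *nontrivial* if $(T,J)\ne(0,0)$. Its input is *piecewise constant* if each $[t_j,t_{j+1}]$ splits into finitely many intervals on whose interiors $\upsilon(\cdot,j)$ is constant.

**Definition 2.2 (Denjoy–Carleman class).** A *weight* is a nondecreasing, logarithmically convex sequence $M=(M_k)$ with $M_0=1$ and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth function $F$ belongs to $\mathcal C^M$ if each compact subset of its domain admits constants $A,B$ with $|\partial^\alpha F|\le AB^{|\alpha|}|\alpha|!\,M_{|\alpha|}$ for all $\alpha$. The weight is *quasianalytic* if
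$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty. \tag{1}$$

The weight $M_k\equiv1$ is quasianalytic and gives the real analytic functions. We use the following classical facts; see Kriegl et al. (2009, Section 2).

- **(Q1)** $\mathcal C^M$ contains the analytic functions and is closed under sums, products, composition, and differentiation.
- **(Q2)** The implicit function theorem holds in $\mathcal C^M$. The flow of a $\mathcal C^M$ vector field is $\mathcal C^M$ jointly in time and initial state.
- **(Q3)** If (1) holds, a $\mathcal C^M$ function on a connected open set whose Taylor series at one point is zero vanishes identically (Denjoy–Carleman theorem).

## 3 Problem Statement

**Problem 3.1** (Wang and Sanfelice 2024). Let $\mathcal P=(X_0,X_f,X_u,(C,f,D,g))$, where $X_0,X_f\subset\mathbb R^n$ and $X_u\subset\mathbb R^n\times\mathbb R^m$. Find a *motion plan*: a solution pair with $\phi(0,0)\in X_0$ and $\phi(T,J)\in X_f$ that takes no value in $X_u$.

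Write $S=(\mathbb R^n\times\mathbb R^m)\setminus X_u$ for the safe set. We use two levels of regularity. The second implies the first.

**Assumption 3.2.** The sets $C,D,S,X_0,X_f$ are closed, and $f,g$ are locally Lipschitz on $\mathbb R^n\times\mathbb R^m$.

**Assumption 3.3.** For some quasianalytic weight $M$, the maps $f,g$ are $\mathcal C^M$ on $\mathbb R^n\times\mathbb R^m$. Each of $C,D,S,X_0,X_f$ is given as a finite union of finite intersections of sets $\{h\ge0\}$, with each $h$ of class $\mathcal C^M$ on the whole space.

Equalities can be written as pairs of inequalities. The sets may be unbounded, have corners, or have measure zero.

Two notions from Wang and Sanfelice (2024) are needed only for comparison. The *$\delta$-inflation* $\mathcal P_\delta$ of $\mathcal P$ adds $\delta\mathbb B\times\delta\mathbb B$ to $C$ and to $D$. A plan has *safety clearance* $\delta_s$ if its initial, final, and safety constraints still hold when each state and input value is moved by at most $\delta_s$.

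**Remark 3.4.** An open safe set $\{h>0\}$, with $h\in\mathcal C^M$, can also be handled. Add a constant state $c$ and use the closed safe set $\{c\ge0,\ ch\ge1\}$. Plans for the new problem project to plans for the old one. Conversely, every plan along which $\inf h>0$ lifts to the new problem. This includes every plan with positive safety clearance. ▲

**Example 3.5 (Bouncing ball with a point target).** Let
$$f=(x_2,-\gamma),\quad C=\{x_1\ge0\},\quad g=(x_1,-\lambda x_2+u),\quad D=\{x_1=0,\ x_2\le0,\ u\ge0\}.$$
Wang and Sanfelice (2024) take $\gamma=9.81$, $\lambda=0.8$, $X_0=\{(15,0)\}$, $X_f=\{(10,0)\}$, and safe inputs $0<u<5$. No plan has positive safety clearance. Their implementation accepts final states within $0.2$ of $X_f$.

**Example 3.6 (Bouncing ball with a grazing target).** For the same system, take $\gamma=1$, $\lambda=1/2$, $X_0=\{(0,-2)\}$, $X_f=\{x_1\ge2\}$, and $X_u=\{u>1\}$. Along safe solutions from $X_0$, the energy $x_1+x_2^2/2$ never exceeds $2$, and it stays below $2$ after any jump with $u<1$. Every plan therefore uses $u=1$ at each jump and meets $X_f$ tangentially. Propagating jump inputs drawn from a density almost surely never produces a plan.

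## 4 HyRRT-Newton: A Sampling-based Algorithm with Exact Refinement

The algorithm grows a search tree without rejecting edges that violate constraints. Each vertex records the largest violation on its path, and each iteration draws a new bound on that violation. Completed paths are passed to Newton's method. Assumption 3.2 is in force throughout this section.

### 4.1 Paths, Defect, and Size

A *word* $w=w_1\cdots w_N$ is a finite string of the letters $\mathtt{flow}$ and $\mathtt{jump}$, which, if nonempty, may be followed by one letter $\mathtt{end}$. It is *complete* if its last letter is $\mathtt{end}$. A *path* $(w,p)$ consists of a word and a parameter
$$p=(x_0,\tau_1,u_1,\dots,\tau_N,u_N)\in\mathbb R^n\times(\mathbb R\times\mathbb R^m)^N .$$
Let $\xi(t;x,u)$ be the solution of $\dot\xi=f(\xi,u)$ with $\xi(0)=x$. The following table defines the end state $x_i=x_i(p)$ of edge $i$, its *trace* $y_i(s,p)$ for $s\in[0,1]$, and the set in which the trace should lie.

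| $w_i$ | $x_i$ | $y_i(s,p)$ | $K_{w_i}$ |
|---|---|---|---|
| $\mathtt{flow}$ | $\xi(\tau_i^2;x_{i-1},u_i)$ | $(\xi(s\tau_i^2;x_{i-1},u_i),u_i)$ | $C\cap S$ |
| $\mathtt{jump}$ | $g(x_{i-1},u_i)$ | $(x_{i-1},u_i)$ | $D\cap S$ |
| $\mathtt{end}$ | $x_{i-1}$ | $(x_{i-1},u_i)$ | $(X_f\times\mathbb R^m)\cap S$ |

Durations are squares so that they stay nonnegative during refinement. We require $p\in\Omega_w$, the open set on which all these flows exist.

For each set $K$ among $X_0$ and the three sets in the table, fix a locally Lipschitz function $\rho_K\ge0$ whose zero set is $K$. One choice is the distance to $K$, or the constant $1$ if $K$ is empty. For $K=\bigcup_a\bigcap_b\{h_{ab}\ge0\}$, another is $\min_a\max_b\max\{0,-h_{ab}\}$.

**Definition 4.1 (Defect and size).** The *defect* and the *size* of a path are
$$e_w(p)=\max\Big\{\rho_{X_0}(x_0),\ \max_{i,s}\rho_{K_{w_i}}(y_i(s,p))\Big\},$$
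$$\operatorname{sz}_w(p)=\max\Big\{N,\ |p|_\infty,\ \max_{0\le i\le N}|x_i|,\ \max_{i,s}|y_i(s,p)|\Big\}.$$
A path is *exact* if its word is complete and its defect is zero.

**Lemma 4.2.** Under Assumption 3.2, the following hold.

1. The functions $e_w$ and $\operatorname{sz}_w$ are locally Lipschitz, and $\{p\in\Omega_w:\operatorname{sz}_w(p)\le\ell\}$ is compact for every $\ell$.
2. Every exact path defines a motion plan with piecewise-constant input.
3. Given $T_m>0$, the state trajectory of every nontrivial motion plan with piecewise-constant input comes from an exact path with all $\tau_i\in(0,\sqrt{T_m})$.

*Proof.* See Appendix A. ∎

### 4.2 Derived Functions

Suppose that Assumption 3.3 holds, and fix a complete word $w$. Its *constraint functions* are the finitely many functions $H(s,p)$ of two kinds: $h(x_0)$, where $h$ occurs in the description of $X_0$, and $h(y_i(s,p))$, where $h$ occurs in the description of $K_{w_i}$. Regarding each input as a constant state, (Q1) and (Q2) show that they are $\mathcal C^M$ on a neighborhood of $[0,1]\times\Omega_w$.

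To represent times at which a trace touches a boundary, introduce $r\ge0$ extra unknowns $\sigma=(\sigma_1,\dots,\sigma_r)\in(0,1)^r$. Put $\sigma_0=0$, $\sigma_{r+1}=1$, and $z=(p,\sigma)$.

**Definition 4.3 (Derived functions).** The *basic functions* are
$$z\mapsto(\partial_s^\nu H)(\sigma_a,p),\qquad \nu\ge0,\quad 0\le a\le r+1,$$
where $H$ is a constraint function. The *derived functions* form the smallest family that contains the basic functions and, whenever it contains $G_1,\dots,G_\kappa$, contains every Jacobian minor $\det\partial(G_1,\dots,G_\kappa)/\partial(z_{i_1},\dots,z_{i_\kappa})$.

Derived functions are $\mathcal C^M$ on $\Omega_w\times(0,1)^r$. Each is a finite expression in the data, the flow, and their derivatives. For each $(w,r)$, enumerate them as $F_1,F_2,\dots$, for instance by length of expression.

### 4.3 HyRRT-Newton Algorithm

Fix $T_m>0$. The search tree starts empty and may have many roots. A vertex is identified with the path leading to it, and its state is the last state of that path. All draws are independent, and all Gaussian draws are standard. Flows, their derivatives, defects, and sizes are taken to be computed exactly.

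**Algorithm 1 (HyRRT-Newton).** Each iteration performs the following steps.

- **Step 1:** Draw one of $\mathtt{root}$, $\mathtt{flow}$, $\mathtt{jump}$, $\mathtt{end}$ uniformly. For $\mathtt{root}$, add a root with a Gaussian state and finish the iteration.
- **Step 2:** Draw $\ell$ and $d$ from $\pi$, and draw a Gaussian $x_{rand}\in\mathbb R^n$. A vertex is *eligible* if it is not complete, has size at most $\ell$ and defect at most $2^{-d}$, and, when the letter is $\mathtt{end}$, is not a root. Let $v_{cur}$ be the eligible vertex whose state is nearest to $x_{rand}$, with ties broken by age. If there is none, finish the iteration.
- **Step 3:** Draw $\tau$ uniformly from $[0,\sqrt{T_m}]$ and a Gaussian $u\in\mathbb R^m$. Append to $v_{cur}$ the edge with the drawn letter and parameters $(\tau,u)$, unless its flow fails to exist.
- **Step 4:** If the letter is $\mathtt{end}$, call $\mathtt{refine}$ on the new path.

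**Algorithm 2 ($\mathtt{refine}(w,p)$).**

- **Step 1:** Draw $r+1$, $k'$, and $d'$ from $\pi$, and draw $\sigma$ uniformly from $(0,1)^r$. Put $z^{(0)}=(p,\sigma)$ and $\theta=2^{-d'}$.
- **Step 2:** Start with an empty list $G$. For $i=1,\dots,k'$, append $F_i$ to $G$ if
$$|F_i(z^{(0)})|<\theta\quad\text{and}\quad s_{\min}\big(\mathrm D(G,F_i)(z^{(0)})\big)>\theta .$$
- **Step 3:** For $j=0,1,\dots$, write $z^{(j)}=(p^{(j)},\sigma^{(j)})$ and perform *test $j$*. The test requires that $z^{(j)}\in\Omega_w\times(0,1)^r$, that $\mathrm DG(z^{(j)})$ have full row rank, and that
$$\operatorname{sz}_w(p^{(j)})\le\operatorname{sz}_w(p)+1,\qquad e_w(p^{(j)})\le\varepsilon_j,\qquad|\Delta^{(j)}|\le\varepsilon_j/2, \tag{2}$$
where $\Delta^{(j)}=-\mathrm DG(z^{(j)})^+G(z^{(j)})$. If the test fails, return to Algorithm 1. Otherwise output $(w,p^{(j)})$ and set $z^{(j+1)}=z^{(j)}+\Delta^{(j)}$.

If $G$ is empty, the rank condition is void and $\Delta^{(j)}=0$. The step $\Delta^{(j)}$ is the generalized Newton step of Ben-Israel (1966).

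A call of $\mathtt{refine}$ is *successful* if it passes every test. Any other call returns after finitely many steps. Calls do not alter the tree, so in the analysis we may regard the tree and the calls as defined for all iterations.

## 5 Probabilistic Completeness Analysis

### 5.1 Probabilistic Completeness Guarantee

**Theorem 5.1.** Let $\mathcal P$ satisfy Assumption 3.3.

1. The outputs of every successful call converge to an exact path $(w,p^{(\infty)})$, which defines a motion plan for $\mathcal P$ with piecewise-constant input. For all $j\ge0$,
$$|p^{(j)}-p^{(\infty)}|\le2^{-2^j}\qquad\text{and}\qquad e_w(p^{(j)})\le2^{-2^j}.$$
2. Suppose that $\mathcal P$ has a nontrivial motion plan with piecewise-constant input. Then there are $a,b>0$ such that, for every $k$, the probability that none of the first $k$ iterations of HyRRT-Newton makes a successful call is at most $ae^{-bk}$.

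By item 1, the existence hypothesis in item 2 is also necessary, apart from plans whose domain is a single point. Stopping the refinement gives a finite-time statement.

**Corollary 5.2.** Under the hypotheses of Theorem 5.1(2), let $\varepsilon\in(0,1/2]$ and $j_\varepsilon=\lceil\log_2\log_2(1/\varepsilon)\rceil$. Stop the algorithm as soon as a call passes test $j_\varepsilon$. With probability at least $1-ae^{-bk}$, it stops within $k$ iterations and returns a complete path of defect at most $\varepsilon$. Each iteration computes at most $j_\varepsilon+1$ Newton steps, and $a,b$ do not depend on $\varepsilon$.

The proof of Theorem 5.1 has three parts. The tree produces complete paths of bounded size and arbitrarily small defect (Lemma 5.3). Every exact path, however singular, lies on a manifold of exact paths that is defined by derived functions with independent gradients (Proposition 5.4). By compactness, one defect threshold then allows all paths of bounded size to be repaired (Lemma 5.5). This uniformity is needed because nearest-neighbor selection controls only the last state of a path. The path found may be far from the plan assumed to exist.

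### 5.2 Guarantees on the Search Tree and on the Function Call $\mathtt{refine}$

**Lemma 5.3.** Suppose that Assumption 3.2 holds. Let $(w,p^*)$ be an exact path with $N$ letters and all $\tau_i^*\in(0,\sqrt{T_m})$. There are $\ell^*\in\mathbb N$ and $c\in(0,1]$ with the following property. Let $d\ge1$ be an integer, let $\alpha\in(0,1]$, and put
$$q_d=c\,\pi(d)\,2^{-d(n+m+1)}.$$
Suppose that each complete path of size at most $\ell^*$ and defect at most $2^{-d}$ is, when created, *accepted* with conditional probability at least $\alpha$. Then the probability that no such path is accepted in the first $k$ iterations is at most $2^N\exp(-\alpha q_dk/2)$.

*Proof.* See Appendix B. ∎

Given a point $z^*$, let $\mathcal J(z^*)$ be the set of derived functions that vanish at $z^*$. A *basis at $z^*$* is a list of members of $\mathcal J(z^*)$ whose gradients at $z^*$ form a basis of $\operatorname{span}\{\nabla F(z^*):F\in\mathcal J(z^*)\}$.

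**Proposition 5.4.** Suppose that Assumption 3.3 holds, and let $(w,p^*)$ be exact. There are $r\ge0$ and $\sigma^*\in(0,1)^r$ such that the following holds for every basis $G$ at $z^*=(p^*,\sigma^*)$. If $z=(p,\sigma)$ is sufficiently close to $z^*$ and $G(z)=0$, then $(w,p)$ is exact.

*Proof.* See Appendix C. ∎

**Lemma 5.5.** Suppose that Assumption 3.3 holds. For every $\ell$, there are $\delta_\ell>0$ and $\alpha_\ell\in(0,1]$ such that $\mathtt{refine}$ is successful with probability at least $\alpha_\ell$ on every complete path of size at most $\ell$ and defect at most $\delta_\ell$.

*Proof.* See Appendix D. ∎

### 5.3 Proof of Theorem 5.1 and Corollary 5.2

Consider a successful call. Since $\varepsilon_{i+1}\le\varepsilon_i/2$, condition (2) gives $\sum_{i\ge j}|\Delta^{(i)}|\le\varepsilon_j$. Hence $p^{(j)}$ converges to some $p^{(\infty)}$ with the stated bounds. By (2) and Lemma 4.2(1), the iterates stay in a compact subset of $\Omega_w$. Therefore $p^{(\infty)}\in\Omega_w$ and $e_w(p^{(\infty)})=0$. Lemma 4.2(2) completes the proof of item 1.

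For item 2, Lemma 4.2(3) gives an exact path to which Lemma 5.3 applies. Take $\ell^*$ from that lemma, and then choose $d$ with $2^{-d}\le\delta_{\ell^*}$. Declare a path accepted when its call of $\mathtt{refine}$ is successful. Each call uses fresh random draws, so Lemma 5.5 verifies the acceptance condition with $\alpha=\alpha_{\ell^*}$. Item 2 follows with
$$a=2^N,\qquad b=\alpha_{\ell^*}q_d/2 .$$

Corollary 5.2 follows because a successful call passes test $j_\varepsilon$, and any output that passes this test has defect at most $\varepsilon_{j_\varepsilon}\le\varepsilon$. ∎

**Remark 5.6.** The algorithm is not told the number of jumps, the active constraints, or the orders of contact. Step 2 of Algorithm 2 selects the equations by checking which derived functions nearly vanish on the approximate path. ▲

### 5.4 Guarantees for Lipschitz Data

The tree search needs no derivatives. To follow a prescribed plan, it can be given a second selection rule. With a fixed probability in $(0,1)$, *selection by history* replaces Step 2 of Algorithm 1 as follows. Draw a word to which the current letter can be appended, giving each such word positive probability, and draw a Gaussian parameter for it. Among the vertices with that word, if any, select one whose parameter is nearest in the maximum norm. This option only reduces the constant $c$ in Lemma 5.3, so Theorem 5.1 remains valid with it.

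**Proposition 5.7.** Suppose that Assumption 3.2 holds, and omit Step 4 of Algorithm 1. Let $(w,p^*)$ be the exact path obtained in Lemma 4.2(3) from a nontrivial plan $(\phi,\upsilon)$ with piecewise-constant input. For every $\eta>0$, there are $a,b>0$ such that each of the following holds after $k$ iterations with probability at least $1-ae^{-bk}$.

1. The tree contains a complete path whose parameter is within $\eta$ of that of some exact path with the same word.
2. If selection by history is used, the tree contains a path $(w,p)$ with $|p-p^*|_\infty\le\eta$.

*Proof.* Only finitely many words admit paths of size at most $\ell^*$. For each complete one, the parameters of size at most $\ell^*$ at distance at least $\eta$ from all exact parameters form a compact set. On that set the defect is bounded away from zero. Item 1 thus follows from Lemma 5.3 with $\alpha=1$ and $d$ large.

For item 2, we may assume that $\eta$ is small. Put $r_i=3^{i-N}\eta$. Say that a vertex has level $i$ if its word is $w_1\cdots w_i$ and its parameter is within $r_i$ of the corresponding prefix of $p^*$ in the maximum norm. Each iteration creates a root of level $0$ with a fixed positive probability.

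Suppose that a vertex of level $i<N$ exists. With a fixed positive probability, the next iteration draws the letter $w_{i+1}$, selects by history with the word $w_1\cdots w_i$, and draws the parameter, $\tau$, and $u$ within $r_i$ of their values in $p^*$. The selected parameter is then within $3r_i$ of the prefix, so the new vertex has level $i+1$. The counting argument at the end of Appendix B gives the bound. ∎

Suppose also that $(\phi,\upsilon)$ has safety clearance $\delta_s>0$, and fix $\delta_f>0$. As $\eta\to0$, the durations and traces of the path in item 2 converge uniformly to those of $(w,p^*)$. For small $\eta$, that path therefore defines a motion plan for $\mathcal P_{\delta_f}$. Matching points with equal $i$ and $s$ shows that it is within $\min\{\delta_s,\delta_f\}$ of $\phi$ in time and state, with the same jump count. This is the conclusion of the theorem of Wang and Sanfelice (2024), obtained here for the modified search and without giving it $\delta_f$.

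### 5.5 Necessity of Quasianalyticity

Let $h:\mathbb R\to[0,\infty)$ have exactly one zero $u^*$. Define a problem $\mathcal P_h$ with $n=2$ and $m=1$ by $C=X_u=\emptyset$, $f=0$, and
$$X_0=[-\tfrac14,\tfrac14]^2,\qquad X_f=\{x_1\ge\tfrac32\},$$
$$D=\big(X_0\cup([\tfrac34,\tfrac54]\times\{0\})\big)\times\mathbb R,\qquad g(x,u)=(x_1+1,h(u)).$$
Every plan makes two jumps and uses the input $u^*$ at the first. The plans from the origin have safety clearance $1/4$.

A *query algorithm* is a measurable randomized procedure that knows all the data except $h$. At step $k$, it chooses a point, learns the value and all derivatives of $h$ there, and outputs an estimate $\hat u_k$ of $u^*$.

**Theorem 5.8.** Let $M$ be a weight for which (1) fails. For every query algorithm and every positive sequence $R_k\to0$, there is a nonnegative $h\in\mathcal C^M$ with exactly one zero $u^*$ such that
$$\limsup_{k\to\infty}\frac{|\hat u_k-u^*|}{R_k}=\infty\qquad\text{almost surely.}$$

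*Proof.* See Appendix E. ∎

On $\mathcal P_h$, HyRRT-Newton is a query algorithm, with the first input of its latest output as the estimate. A successful call uses a bounded number of queries per Newton step, so it would give $|\hat u_k-u^*|=O(2^{-k})$. For a suitable $h$, therefore, almost surely no call is successful. Thus Theorem 5.1 holds for all $\mathcal C^M$ data if and only if $M$ is quasianalytic.

## 6 Examples

**Example 6.1 (Example 3.5, revisited).** A single bounce with
$$u=\sqrt{20\gamma}-\lambda\sqrt{30\gamma}\approx0.283$$
takes $(15,0)$ to $(10,0)$. The same input value can be used during the flows. Apply Remark 3.4 with $h=u(5-u)$. The resulting data are polynomial, so Theorem 5.1 applies. Almost surely, the outputs converge to a plan that starts exactly at $(15,0)$, jumps only at height zero, and ends exactly at $(10,0)$.

**Example 6.2 (Example 3.6, revisited).** This example shows the role of the Jacobian minors. Consider the word $\mathtt{jump}\,\mathtt{flow}\,\mathtt{end}$, with the root fixed at $(0,-2)$ by the equations of $X_0$. Let $u$ be the jump input and $t=\tau_2^2$ the flight time. The active input and target constraints are
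$$G_1=1-u,\qquad G_2=(1+u)t-t^2/2-2 .$$
At the plan $(u,t)=(1,2)$, their gradients are parallel. On the line $u=1$ we have $G_2=-(t-2)^2/2$, so Newton's method in $t$ only halves the error at each step. The derived function
$$G_3=\det\frac{\partial(G_1,G_2)}{\partial(u,\tau_2)}=-2\tau_2(1+u-t)$$
also vanishes at the plan. It expresses that the final velocity is zero. The system $(G_1,G_3)$ has an invertible Jacobian in $(u,\tau_2)$ there, and Newton's method for it converges locally quadratically to the grazing plan.

## References

Amiri M, Didari S, Ataee Tarzanagh D, Moon H and Kwon Y (2026) Continuous-time motion planning and steering with global convergence. arXiv:2610.30607.

Ben-Israel A (1966) A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* 15: 243–252.

Englert P, Rayas Fernández IM, Ramachandran RK and Sukhatme GS (2020) Sampling-based motion planning on sequenced manifolds. arXiv:2006.02027.

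Giusti M and Yakoubsohn JC (2017) Numerical approximation of multiple isolated roots of analytic systems. arXiv:1707.06301.

Goebel R, Sanfelice RG and Teel AR (2009) Hybrid dynamical systems. *IEEE Control Systems Magazine* 29(2): 28–93.

Hauenstein JD and Wampler CW (2013) Isosingular sets and deflation. *Found. Comput. Math.* 13: 371–403.

Hauser K and Zhou Y (2016) Asymptotically optimal planning by feasible kinodynamic planning in a state–cost space. *IEEE Trans. Robotics* 32(6): 1431–1443.

Hettich R and Kortanek KO (1993) Semi-infinite programming: theory, methods, and applications. *SIAM Review* 35: 380–429.

Hörmander L (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Kleinbort M, Solovey K, Littlefield Z, Bekris KE and Halperin D (2019) Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation. *IEEE Robotics and Automation Letters* 4(2). arXiv:1809.07051.

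Kriegl A, Michor PW and Rainer A (2009) The convenient setting for non-quasianalytic Denjoy–Carleman differentiable mappings. *J. Funct. Anal.* 256: 3510–3544.

Leykin A, Verschelde J and Zhao A (2006) Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* 359: 111–122.

Ojika T, Watanabe S and Mitsui T (1983) Deflation algorithm for the multiple roots of a system of nonlinear equations. *J. Math. Anal. Appl.* 96: 463–479.

Ortiz-Haro J, Hönig W, Hartmann VN, Toussaint M and Righetti L (2024) iDb-RRT: Sampling-based kinodynamic motion planning with motion primitives and trajectory optimization. arXiv:2403.10745.

Wang N and Sanfelice RG (2022) A rapidly-exploring random trees motion planning algorithm for hybrid dynamical systems. arXiv:2210.15082.

Wang N and Sanfelice RG (2023) HySST: A stable sparse rapidly-exploring random trees optimal motion planning algorithm for hybrid dynamical systems. arXiv:2305.18649.

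Wang N and Sanfelice RG (2024) Motion planning for hybrid dynamical systems: Framework, algorithm template, and a sampling-based approach. arXiv:2406.01802.

Wang N and Sanfelice RG (2025) HyRRT-Connect: Bidirectional motion planning for hybrid dynamical systems. arXiv:2504.10699.

Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9: 1051–1094.

## Appendix A. Proof of Lemma 4.2

*Item 1.* The flow of a locally Lipschitz vector field is locally Lipschitz on its open domain. Hence $x_i$ and $y_i$ are locally Lipschitz in $p$, uniformly in $s\in[0,1]$. It follows that $e_w$ and $\operatorname{sz}_w$ are locally Lipschitz.

The set $\{\operatorname{sz}_w\le\ell\}$ is bounded. Let $p$ be a limit of its points, and suppose inductively that the first $i-1$ edges exist at $p$. If edge $i$ is a flow, continuous dependence shows that its solution is bounded by $\ell$ for as long as it exists within $[0,\tau_i^2]$. It therefore exists on that whole interval. Thus $p\in\Omega_w$, and $\operatorname{sz}_w(p)\le\ell$ by continuity.

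*Item 2.* Delete the flow edges of duration zero, and concatenate the remaining flow and jump edges. Use the input $u_i$ at the initial hybrid time of edge $i$ and, for a flow edge, at its interior times. Use $u_N$ at the final hybrid time.

An interior time of an interval of flow is an initial or interior time of a flow edge, so the pair lies in $C$ there. Each jump starts in $D$, and the initial value lies in $C\cup D$. Every value of the pair lies on a trace, and hence in $S$. Finally, $x_0\in X_0$ and $x_N\in X_f$.

If no flow or jump edge remains, then $w_1=\mathtt{flow}$ and $x_N=x_0$. In that case the single point $(x_0,u_1)\in C\cap S$ is a motion plan.

*Item 3.* Split each interval of flow of positive length into pieces of length in $(0,T_m)$ with constant input on their interiors. These pieces are the flow edges. Their traces lie in $C\cap S$ for $0<s<1$, and also for $s\in\{0,1\}$ because $C\cap S$ is closed. Each jump gives a jump edge, and $\upsilon(T,J)$ is the input of the last edge. Choose the unused parameters $\tau_i$ anywhere in $(0,\sqrt{T_m})$. ∎

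## Appendix B. Proof of Lemma 5.3

Write $x_i^*=x_i(p^*)$. Fix an integer $\ell_0\ge\operatorname{sz}_w(p^*)+1$ and put $\ell^*=\ell_0+N$. By local Lipschitz continuity, there are $L\ge1$ and $\bar r\in(0,1]$ such that the following hold for all $r\le\bar r$.

- If $|x-x_0^*|\le r$, then $|x|\le\ell_0$ and $\rho_{X_0}(x)\le Lr$.
- If $x,\tau,u$ are within $r$ of $x_{i-1}^*,\tau_i^*,u_i^*$, respectively, then $\tau\in(0,\sqrt{T_m})$ and the edge $(w_i,\tau,u)$ from $x$ exists. Its end state is within $Lr$ of $x_i^*$, and $\rho_{K_{w_i}}\le Lr$ on its trace. Moreover, $\tau$, $u$, the trace, and the end state each have norm at most $\ell_0$.

Put $r_i=\bar r\,2^{-d}(3L)^{i-N-1}$ for $0\le i\le N$. Say that a vertex has *level $i$* if:

- its state is within $r_i$ of $x_i^*$;
- its size is at most $\ell_0+i$ and its defect is at most $2^{-d}$;
- it is not a root when $i\ge1$, and it is complete exactly when $i=N$.

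A root drawn within $r_0$ of $x_0^*$ has level $0$.

Suppose that a vertex of level $i<N$ exists. Consider the event that the next iteration draws the letter $w_{i+1}$, the integers $\ell_0+i$ and $d$, and values $x_{rand},\tau,u$ within $r_i$ of $x_i^*,\tau_{i+1}^*,u_{i+1}^*$. The vertex of level $i$ is then eligible. For the letter $\mathtt{end}$, this uses $N\ge2$.

On this event, the state of $v_{cur}$ is within $2r_i$ of $x_{rand}$, and hence within $3r_i\le\bar r$ of $x_i^*$. The new state is within $3Lr_i=r_{i+1}$ of $x_{i+1}^*$. The new defect is at most $\max\{2^{-d},r_{i+1}\}=2^{-d}$, and the new size is at most $\ell_0+i+1$. So the new vertex has level $i+1$.

The sampling densities are bounded below on the balls involved, uniformly in $d$. Given the past, each of these events, including the creation of the root, therefore has probability at least a constant times $\pi(d)\,r_0^{\,n+m+1}$. This is at least $q_d$ for a suitable $c$ independent of $d$.

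Count a vertex of level $N$ only if it is accepted. Let $Z_k$ be one plus the highest level present after $k$ iterations, with $Z_k=0$ if no level is present. The sequence $Z_k$ is nondecreasing. While $Z_k\le N$, it increases with conditional probability at least $\alpha q_d$. Hence $Y_k=2^{-Z_k}\mathbf 1\{Z_k\le N\}$ satisfies
$$\mathbb E\,Y_{k+1}\le(1-\alpha q_d/2)\,\mathbb E\,Y_k,\qquad Y_0=1 .$$
It follows that $\operatorname{Prob}(Z_k\le N)\le2^N\,\mathbb E\,Y_k\le2^N e^{-\alpha q_dk/2}$. ∎

## Appendix C. Proof of Proposition 5.4

### C.1 Supporting Lemmas

**Lemma C.1.** Let $G$ be a basis at $z^*$. There is a neighborhood $U$ of $z^*$ such that every $F\in\mathcal J(z^*)$ vanishes on $U\cap G^{-1}(0)$.

*Proof.* Choose a tuple $I$ of coordinates such that $W=\det\partial G/\partial z_I$ is nonzero at $z^*$. If $G$ is empty, take $I$ empty and $W=1$. If $I$ contains all the coordinates, then $z^*$ is an isolated zero of $G$, and there is nothing to prove.

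Otherwise, (Q2) gives a neighborhood $U$ on which $W\ne0$ and for which $U\cap G^{-1}(0)=\psi(B)$. Here $B$ is an open ball in the coordinates outside $I$, and $\psi$ is a $\mathcal C^M$ graph parametrization that sends the center $b^*$ to $z^*$.

For $F\in\mathcal J(z^*)$ and a coordinate $a\notin I$, define
$$L_aF=\det\frac{\partial(G,F)}{\partial(z_I,z_a)}=W\cdot\big(\partial_aF-\partial_IF\,(\partial_IG)^{-1}\partial_aG\big).$$
This is a derived function. It vanishes at $z^*$, because $\nabla F(z^*)$ lies in the span of the gradients of $G$. Thus $L_aF\in\mathcal J(z^*)$. Differentiating $G\circ\psi=0$ gives
$$\partial_a(F\circ\psi)=\frac{(L_aF)\circ\psi}{W\circ\psi}. \tag{3}$$

We claim that, for every $\nu\ge0$ and every $F\in\mathcal J(z^*)$, all derivatives of $F\circ\psi$ of order at most $\nu$ vanish at $b^*$. For $\nu=0$, this is the definition of $\mathcal J(z^*)$. If it holds for $\nu$, apply it to each $L_aF$ and use (3) to obtain it for $\nu+1$.

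So $F\circ\psi$ has zero Taylor series at $b^*$. By (Q3), it vanishes on $B$. The ball $B$ does not depend on $F$. ∎

For $p\in\Omega_w$, let $\Sigma(p)$ be the set of sign vectors $(\operatorname{sgn}H(s,p))_H$ attained as $s$ ranges over $[0,1]$. Here $H$ runs over the constraint functions, and signs lie in $\{-1,0,1\}$.

Fix $p^*\in\Omega_w$. If $H(\cdot,p^*)$ is not identically zero on $[0,1]$, then (Q3) shows that its zeros have finite order. They are therefore isolated and finite in number. Let $\sigma_1^*<\dots<\sigma_r^*$ list the zeros in $(0,1)$ of all such functions, and put $z^*=(p^*,\sigma^*)$.

**Lemma C.2.** Suppose that $z=(p,\sigma)$ is sufficiently close to $z^*$, and that every basic function vanishing at $z^*$ also vanishes at $z$. Then $\Sigma(p)=\Sigma(p^*)$.

*Proof.* Near $z^*$, we have $0=\sigma_0<\sigma_1<\dots<\sigma_{r+1}=1$. Fix a constraint function $H$.

If $H(\cdot,p^*)\equiv0$, then every basic function $(\partial_s^\nu H)(0,\cdot)$ vanishes at $p^*$, and hence at $p$. By (Q3), $H(\cdot,p)\equiv0$.

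Otherwise, let $\nu_a\ge0$ be the order of vanishing of $H(\cdot,p^*)$ at $\sigma_a^*$, for $0\le a\le r+1$. By hypothesis, $H(\cdot,p)$ vanishes at $\sigma_a$ to order at least $\nu_a$. Its Hermite interpolant at these nodes, with these multiplicities, is therefore zero. The interpolation remainder formula gives
$$H(s,p)=Q(s,z)\prod_{a=0}^{r+1}(s-\sigma_a)^{\nu_a},\qquad s\in[0,1], \tag{4}$$
where $Q(s,z)$ is the divided difference of $H(\cdot,p)$ at $s$ and the repeated nodes.

Put $\nu=\sum_a\nu_a$. The Hermite–Genocchi formula writes $Q$ as an integral, over a fixed simplex, of $\partial_s^\nu H(\cdot,p)$ evaluated at convex combinations of $s$ and the nodes. Thus $Q$ is jointly continuous for $s\in[0,1]$ and all $z$ near $z^*$.

At $z^*$, the product in (4) accounts for every zero in $[0,1]$ with its exact order. Hence $Q(\cdot,z^*)$ has no zero in $[0,1]$. By compactness, $Q(\cdot,z)$ has the same constant sign when $z$ is close to $z^*$.

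In both cases, the sign of $H(\cdot,p)$ at $\sigma_a$ equals that of $H(\cdot,p^*)$ at $\sigma_a^*$. Its sign on $(\sigma_a,\sigma_{a+1})$ equals that of $H(\cdot,p^*)$ on $(\sigma_a^*,\sigma_{a+1}^*)$. There are finitely many constraint functions, and they share the same nodes, so $\Sigma(p)=\Sigma(p^*)$. ∎

### C.2 Proof of Proposition 5.4

Take $r$ and $\sigma^*$ as above. If $z$ is close to $z^*$ and $G(z)=0$, then Lemma C.1 shows that the hypothesis of Lemma C.2 holds. Hence $\Sigma(p)=\Sigma(p^*)$.

By Assumption 3.3, a path with word $w$ is exact if and only if every vector in its set $\Sigma$ satisfies a fixed Boolean condition. Since $(w,p^*)$ is exact, so is $(w,p)$. ∎

## Appendix D. Proof of Lemma 5.5

We first work near one exact path $(w,p^*)$. Take $r$ and $z^*=(p^*,\sigma^*)$ from Proposition 5.4.

*Selection of the equations.* Choose $k'$ so that the gradients at $z^*$ of the members of $\mathcal J(z^*)\cap\{F_1,\dots,F_{k'}\}$ span the same space as those of $\mathcal J(z^*)$. Consider the finitely many numbers $|F_i(z^*)|$, for $i\le k'$, and $s_{\min}(\mathrm DG'(z^*))$, for nonempty sublists $G'$ of $(F_1,\dots,F_{k'})$. Choose $\theta=2^{-d'}$ smaller than every nonzero one.

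By continuity, two equivalences hold for all $z$ near $z^*$. First, $|F_i(z)|<\theta$ if and only if $F_i(z^*)=0$. Second, $s_{\min}(\mathrm DG'(z))>\theta$ if and only if the gradients of $G'$ at $z^*$ are independent. With these values of $r,k',d'$, Step 2 of Algorithm 2 therefore returns the same list $G$ for every $z^{(0)}$ near $z^*$, and $G$ is a basis at $z^*$.

*Convergence.* Choose a closed ball $B\subset\Omega_w\times(0,1)^r$ with center $z^*$ and radius $R$, and constants $\beta,\Lambda>0$ and $L\ge1$, such that on $B$:

- Step 2 returns $G$, and every zero of $G$ has zero defect (Proposition 5.4);
- $\mathrm DG$ has full row rank, and $|\mathrm DG^+|\le\beta$;
- $G$ and $\mathrm DG$ are $\Lambda$-Lipschitz;
- $e_w$ is $L$-Lipschitz, and $\operatorname{sz}_w$ varies by at most $1$.

Put $A=\max\{1,\beta\Lambda/2\}$ and $\omega=A|\Delta^{(0)}|$. For $z^{(0)}\in B$, we have $\omega\le A\beta\Lambda|z^{(0)}-z^*|$. Choose $\eta\in(0,R/2]$ so that $|z^{(0)}-z^*|\le2\eta$ implies
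$$\omega\le\frac1{4L}\qquad\text{and}\qquad2\eta+2\omega\le R .$$

Fix such a $z^{(0)}$. Since $\mathrm DG(z^{(j)})\Delta^{(j)}=-G(z^{(j)})$, Taylor's formula gives, as long as the iterates lie in $B$,
$$|G(z^{(j+1)})|\le\tfrac\Lambda2|\Delta^{(j)}|^2,\qquad|\Delta^{(j+1)}|\le A|\Delta^{(j)}|^2 .$$
By induction, $A|\Delta^{(j)}|\le\omega^{2^j}$, the total length of the steps is at most $2\omega$, and all iterates lie in $B$. They converge to a zero $z^{(\infty)}\in B$ of $G$, with $|z^{(j)}-z^{(\infty)}|\le2\omega^{2^j}$.

The limit has zero defect. Therefore
$$e_w(p^{(j)})\le2L\omega^{2^j}\le(2L\omega)^{2^j}\le\varepsilon_j,\qquad|\Delta^{(j)}|\le4^{-2^j}\le\varepsilon_j/2 .$$
Every test is passed. If $G$ is empty, the iterates are constant and every point of $B$ has zero defect, so the conclusion is the same.

Consequently, whenever $|p-p^*|<\eta$, the call $\mathtt{refine}(w,p)$ is successful with probability at least
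$$\alpha(p^*)=\pi(r+1)\,\pi(k')\,\pi(d')\operatorname{Prob}(|\sigma-\sigma^*|\le\eta)>0 .$$

*Uniformity.* Fix $\ell$ and a complete word $w$ of length at most $\ell$. The set $P=\{\operatorname{sz}_w\le\ell\}$ is compact, and so is $P\cap\{e_w=0\}$. Cover the latter set, which may be empty, by finitely many of the open balls $\{|p-p^*|<\eta\}$ just constructed.

On the compact remainder of $P$, the defect is bounded away from zero. Every point of $P$ with sufficiently small defect therefore lies in one of the balls. There are finitely many words and finitely many balls, so taking minima gives $\delta_\ell$ and $\alpha_\ell$. ∎

## Appendix E. Proof of Theorem 5.8

*Cutoff functions.* We use the following result (Hörmander 1990, Theorem 1.3.5). If $a_0\ge a_1\ge\dots>0$ has finite sum $a$, there is a smooth probability density $\varphi$ supported in $[0,a]$ with $|\varphi^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k$.

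Put $\mu_j=(j+1)M_{j+1}/M_j$. This sequence is nondecreasing, $\sum_j1/\mu_j<\infty$, and $\mu_0\cdots\mu_{k-1}=k!M_k$. Take $a_j=2/\mu_{\max\{j,j_0\}}$. Then $a\to0$ as $j_0\to\infty$. The convolution $\chi$ of $\varphi$ with the indicator of an interval satisfies
$$|\chi^{(k)}|\le\frac{2^k}{a_0\cdots a_{k-1}}\le\text{const}\cdot k!M_k ,$$
with a constant independent of $k$.

Thus every nondegenerate compact interval $I$ has a cutoff $\chi_I:\mathbb R\to[0,1]$ that is supported in $I$, equals $1$ on the middle third of $I$, and satisfies
$$\|\chi_I\|_M:=\sup_k\frac{\sup|\chi_I^{(k)}|}{k!M_k}<\infty .$$
For intervals of equal length, use translates of one cutoff.

*A random problem.* Put $\lambda_0=1$. Recursively choose strictly increasing positive integers $k_i$ with $R_{k_i}\le4^{-i}\lambda_i$, and set
$$n_i=2^ik_i,\qquad\lambda_{i+1}=\frac{\lambda_i}{3n_i}.$$
Let $I_0=[0,1]$. Divide the middle third of $I_i$ into $n_i$ equal closed intervals, and let $I_{i+1}$ be one of them, chosen uniformly and independently. Then $I_i$ has length $\lambda_i$.

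Choose deterministic $c_i>0$ with $\sum_ic_i=1$ and $\sum_ic_i\|\chi_{I_i}\|_M<\infty$. The function
$$h=1-\sum_{i\ge0}c_i\chi_{I_i}$$
is nonnegative and belongs to $\mathcal C^M$. It vanishes exactly where all the cutoffs equal $1$. This happens only at the single point $u^*$ of $\bigcap_iI_i$.

*The lower bound.* Condition on the random choices of the algorithm and on $I_0,\dots,I_i$. Run the algorithm for $k_i$ steps on
$$h_i=1-\sum_{j\le i}c_j\chi_{I_j}.$$
This run has fixed query points and a fixed final estimate $\hat u$.

The probability that $I_{i+1}$ contains one of these query points is at most $2k_i/n_i=2\cdot2^{-i}$. The probability that $I_{i+1}$ meets the interval of radius $2^{-i}\lambda_i$ about $\hat u$ is at most $6\cdot2^{-i}+2/n_i\le8\cdot2^{-i}$.

Suppose that neither event occurs. The functions $h$ and $h_i$ agree outside the closed set $I_{i+1}$, so the first $k_i$ steps on $h$ coincide with those on $h_i$. Hence
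$$|\hat u_{k_i}-u^*|>2^{-i}\lambda_i\ge2^iR_{k_i}. \tag{5}$$

Thus (5) fails with probability at most $10\cdot2^{-i}$. By the Borel–Cantelli lemma, it almost surely holds for all large $i$. By Fubini's theorem, there is a fixed choice of the intervals, and so a fixed $h$, for which this is true almost surely over the random choices of the algorithm. ∎
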